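# A Short Proof that the CLR Test Attains the Total Variation Frontier in IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreira, Ridder, and Sharifvaghefi (2026) show that, in the Gaussian instrumental variables model with heteroskedastic or autocorrelated (HAC) errors, the power–size gap of the conditional likelihood ratio (CLR) test tends to one exactly when the total variation distance between the hypotheses does. We obtain their theorem from a single change of measure. Outside an event of probability $\alpha$, the level-$\alpha$ CLR test accepts only where the true density is at most a known multiple of a null density. This bounds its type II error directly by the overlap of the hypotheses. The proof needs no noncentrality parameter, formula for the distance between normal laws, tail inequality, or minimax theorem.

## 1 Introduction

This note concerns the power of the CLR test in instrumental variables (IV) regression with possibly weak instruments. The test is due to Moreira (2003) under homoskedasticity, and to Andrews and Mikusheva (2016) and Moreira and Moreira (2019) under HAC errors. We give a short proof that it separates the null from the alternative almost perfectly whenever some test does.

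The benchmark is the total variation distance $\tau$ between the convex hulls of the two hypotheses. Kraft (1955) identifies $\tau$ with the best possible difference between minimum power and size, and Bertanha and Moreira (2020) develop the econometric consequences. Theorem 1 of Moreira, Ridder, and Sharifvaghefi (2026), henceforth MRS, states that the power–size gap of CLR tends to one if and only if $\tau$ does. They also show that Lagrange multiplier and conditional quasi likelihood ratio tests can fail to have this property.

The only earlier proof we know is that of MRS, which passes through the Anderson–Rubin noncentrality parameter $d$. As laid out in their Section 3, it first computes the distance between two normal laws and solves a constrained quadratic problem, showing that $\tau\to1$ forces $d\to\infty$. It then bounds the difference of two dependent chi-square variables, one of them noncentral, by three exponential tail terms. Kraft's theorem links these results to arbitrary tests.

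We compare power with $\tau$ directly. If $q$ is the $1-\alpha$ quantile of $\chi^2_k$, where $k$ is the number of instruments, then

$$
\text{type II error of the level-}\alpha\text{ CLR test}\ \le\ \alpha+e^{q}(1-\tau).
$$

The theorem follows by letting $\alpha$ decrease slowly. Neither calculation involving $d$ is needed, and Kraft's theorem is not used.

Two elementary observations are taken from MRS and reproved below: the conditional critical value is at most $q$, and the infimum in the likelihood ratio statistic can be bounded at the true parameter. The null law we pair with each alternative is the nearest one, which also solves their quadratic problem, although we do not use its optimality. Splitting an error probability according to the size of a density ratio is a classical device, familiar from the Chernoff–Stein lemma (Cover and Thomas, 2006, Section 11.8). Our contribution is the pointwise inequality in Lemma 1, which makes this device apply to CLR, and the resulting bound in terms of $\tau$.

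Section 2 sets up the model, and Section 3 contains the whole proof. Section 4, which the theorem does not depend on, recovers and sharpens the rates in MRS. Section 5 concludes, and the Appendix proves the result of Section 4.

## 2 Model and test statistics

Let $y_1=y_2\beta^*+u$ and $y_2=Z\pi+v_2$, with a fixed number $k$ of instruments. The null hypothesis is $\beta^*=\beta_0$. Like MRS, we work in the Gaussian limit experiment for $R=(Z'Z)^{-1/2}Z'[y_1\ y_2]$:

$$
\operatorname{vec}(R)\sim N(a^*\otimes\mu,\ \Sigma),\qquad a^*=(\beta^*,1)'.
$$

Here $\mu=(Z'Z)^{1/2}\pi\in\mathbb R^k$ is unknown, and $\Sigma$ is any known positive definite matrix.

Put $X=\Sigma^{-1/2}\operatorname{vec}(R)$, $a_0=(\beta_0,1)'$, and $b=(1,-\beta)'$. The $2k\times k$ matrices

$$
\begin{aligned}
A&=\Sigma^{-1/2}(a_0\otimes I_k)\big[(a_0'\otimes I_k)\Sigma^{-1}(a_0\otimes I_k)\big]^{-1/2},\\
B_\beta&=\Sigma^{1/2}(b\otimes I_k)\big[(b'\otimes I_k)\Sigma(b\otimes I_k)\big]^{-1/2}
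\end{aligned}
$$

have orthonormal columns. In this notation the usual statistics are

$$
S=B_{\beta_0}'X,\qquad T=A'X,\qquad Q(\beta)=\|B_\beta'X\|^2,\qquad LR=Q(\beta_0)-\inf_{\beta\in\mathbb R}Q(\beta).
$$

Because $(1,-\beta_0)a_0=0$, the matrix $[B_{\beta_0}\ A]$ is orthogonal. Hence $(S,T)$ is a one-to-one transformation of the data, and

$$
S\sim N(s,I_k)\quad\text{and}\quad T\sim N(t,I_k)\quad\text{are independent},
$$

where $s$ and $t$ denote their means. Under the null, $s=0$ and $t=[(a_0'\otimes I_k)\Sigma^{-1}(a_0\otimes I_k)]^{1/2}\mu$. The null laws are therefore exactly those with $s=0$ and $t\in\mathbb R^k$ arbitrary.

For $\alpha\in(0,1)$, the CLR test is $\psi_\alpha=1\{LR>c_\alpha(T)\}$, where

$$
c_\alpha(T)=\min\{c:\ \Pr\nolimits_{H_0}(LR>c\mid T)\le\alpha\}.
$$

The conditional probability does not depend on $\mu$, and the size is at most $\alpha$ by construction.

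Let $\mathcal C_0$ be the set of finite mixtures of null densities. For $d>0$, let $\mathcal C_1$ be the set of finite mixtures of the densities with

$$
\Delta^2\mu'\Sigma_{11}^{-1}\mu\ge d, \tag{1}
$$

where $\Delta=\beta^*-\beta_0$, $b_0=(1,-\beta_0)'$, and $\Sigma_{11}=(b_0'\otimes I_k)\Sigma(b_0\otimes I_k)$. The total variation distance is

$$
D_{\rm TV}(f,g)=\tfrac12\int|f-g|=\int(g-f)_+=1-\int\min(f,g).
$$

It is unchanged by invertible linear transformations of the data, so we take all densities to be those of $(S,T)$. The distance between the hypotheses, and the power–size gap of a test $\psi$ with values in $[0,1]$, are

$$
\tau=\inf_{f\in\mathcal C_0,\ g\in\mathcal C_1}D_{\rm TV}(f,g),\qquad
G(\psi)=\inf_{g\in\mathcal C_1}\mathbb E_g\psi-\sup_{f\in\mathcal C_0}\mathbb E_f\psi .
$$

Normal densities are positive, so $\tau<1$.

## 3 CLR test

Each result in this section is proved in full by the text that precedes it.

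Fix a parameter $(\beta^*,\mu)$, with means $(s,t)$ and density $g$. Pair it with the null density $f$ whose means are $(0,t)$. Since $(1,-\beta^*)a^*=0$, we have $B_{\beta^*}'\mathbb E_gX=0$, and so

$$
Q(\beta^*)=\|B_{\beta^*}'(X-\mathbb E_gX)\|^2\le\|X-\mathbb E_gX\|^2=\|S-s\|^2+\|T-t\|^2 .
$$

It follows that

$$
LR\ \ge\ Q(\beta_0)-Q(\beta^*)\ \ge\ \|S\|^2-\|S-s\|^2-\|T-t\|^2 .
$$

The difference $\|S\|^2-\|S-s\|^2$ equals $2\log(g/f)$, which gives the following lemma.

**Lemma 1.** *At every sample point, $\ 2\log(g/f)\le LR+\|T-t\|^2$.*

Let $q=q_{1-\alpha}(k)$ be the $1-\alpha$ quantile of $\chi^2_k$. We have $LR\le\|S\|^2$, and under the null $\|S\|^2$ is $\chi^2_k$ given $T$. Thus $c_\alpha(T)\le q$.

Now suppose $(\beta^*,\mu)$ satisfies (1), and consider the event

$$
E=\{LR\le q,\ \|T-t\|^2\le q\}.
$$

On $E$, Lemma 1 gives $g\le e^qf$, and hence $g\le e^q\min(f,g)$. If CLR accepts, then either $\|T-t\|^2>q$, which has probability $\alpha$, or $E$ occurs. Therefore

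$$
1-\mathbb E_g\psi_\alpha\ \le\ \alpha+\int_Eg\ \le\ \alpha+e^q\int\min(f,g)\ \le\ \alpha+e^q(1-\tau).
$$

Averaging extends the final bound to every mixture in $\mathcal C_1$, and subtracting the size costs at most another $\alpha$.

In the other direction, any test $\psi$ and any $f\in\mathcal C_0$, $g\in\mathcal C_1$ satisfy

$$
G(\psi)\le\int\psi\,(g-f)\le\int(g-f)_+=D_{\rm TV}(f,g).
$$

We have proved both of the following bounds.

**Proposition 1.** *For every $\alpha\in(0,1)$ and every test $\psi$,*

$$
G(\psi_\alpha)\ \ge\ 1-2\alpha-e^{q_{1-\alpha}(k)}(1-\tau)
\qquad\text{and}\qquad G(\psi)\le\tau .
$$

Consider a sequence of problems indexed by $n$. If some tests have gaps tending to one, the second bound gives $\tau_n\to1$. Conversely, suppose $\tau_n\to1$. For all large $n$ we have $0<\tau_n<1$, and we can define $\alpha_n$ by

$$
q_{1-\alpha_n}(k)=-\tfrac12\log(1-\tau_n). \tag{2}
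$$

The right side diverges, so $\alpha_n\to0$. The first bound then gives

$$
G_n(\psi_{\alpha_n})\ \ge\ 1-2\alpha_n-\sqrt{1-\tau_n}\ \longrightarrow\ 1 .
$$

This completes the proof of the theorem of MRS.

**Theorem 1.** *Fix $k$, and let $\Sigma$, $\beta_0$, and $d$ vary arbitrarily with $n$. The following are equivalent:*

*(a) the distance $\tau_n$ between the convex hulls of the null and the alternative tends to one;*

*(b) the power–size gap of the CLR test tends to one for some sequence of nominal sizes;*

*(c) the power–size gap of some sequence of tests tends to one.*

*When these hold, the nominal sizes in (b) may be taken from (2).*

Since $c_\alpha(T)$ is nonincreasing in $\alpha$, condition (a) also implies that CLR power at any fixed level tends to one uniformly over $\mathcal C_1$.

## 4 Rates and the choice of nominal size

MRS choose the nominal size in terms of $d$ and accompany their theorem with exponential rates. Lemma 1 delivers these as well, because it bounds $LR$ from below by a normal variable minus an *independent* central chi-square variable. Part (i) of the next result is their Lemma 1.

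**Proposition 2.** *Let $q=q_{1-\alpha}(k)$, and let $\Phi$ be the standard normal distribution function. Then (i) $\tau\le2\Phi(\sqrt d/2)-1$, and (ii) for every $g\in\mathcal C_1$,*

$$
1-\mathbb E_g\psi_\alpha\le\exp\left(-\frac{(d-q-2k)_+^2}{8d}\right). \tag{3}
$$

Part (ii) implies Proposition 1 of MRS, whose bound on the type II error is

$$
2ke^{-x/(4k)}+2ke^{-x/(8k)}+2e^{-x^2/(128d)},\qquad x=(d-q)_+ .
$$

Indeed, if $x\le4k$, the second term exceeds one. If $x>4k$, the right side of (3) is at most $e^{-x^2/(32d)}$, which is smaller than the third term.

For an explicit rate, take $q=d/2$. Markov's inequality applied to $\exp(\chi^2_k/4)$ gives $\alpha\le2^{k/2}e^{-d/8}$. Together with (3), this yields

$$
1-\tau\ \le\ 1-G(\psi_\alpha)\ \le\ 2^{k/2}e^{-d/8}+e^{k/4-d/32}.
$$

In view of part (i), the conditions of Theorem 1 are thus also equivalent to $d_n\to\infty$.

More generally, (3) shows that the CLR gap tends to one whenever $\alpha_n\to0$ and $(d_n-q_n)/\sqrt{d_n}\to\infty$. This covers the choice proposed by MRS, in which $q_n$ diverges more slowly than $d_n$.

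Neither requirement can be dropped in general. When $k=1$, $\inf_\beta Q(\beta)=0$ almost surely, so CLR rejects when $S^2>q$. Its size is $\alpha$, and its power when (1) holds with equality is $\Phi(\sqrt d-\sqrt q)+\Phi(-\sqrt d-\sqrt q)$. For $q=d-\sqrt d$, this tends to $\Phi(1/2)<1$. The weaker condition $d-q\to\infty$, mentioned by MRS just before their theorem, is therefore not sufficient by itself. This is why Theorem 1 makes the choice of nominal sizes explicit.

## 5 Conclusion

The CLR test attains the total variation frontier because its statistic dominates twice the log likelihood ratio of each alternative against a matched null law, up to a $\chi^2_k$ error. Apart from that error, the test can accept only where the two densities overlap. The argument in Section 3 never uses the form of restriction (1), so Proposition 1 and Theorem 1 hold for any nonempty set of alternatives in the model.

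## Appendix: Proof of Proposition 2

Fix $(\beta^*,\mu)$ satisfying (1), and let $f$ and $g$ be as in Lemma 1. The mean of $S$ is $s=\Delta\Sigma_{11}^{-1/2}\mu$, so $\delta=\|s\|^2\ge d$. The variable

$$
W=2\log(g/f)=2s'S-\delta
$$

is $N(\delta,4\delta)$ under $g$ and $N(-\delta,4\delta)$ under $f$.

(i) We have $D_{\rm TV}(f,g)=\Pr_g(W>0)-\Pr_f(W>0)=2\Phi(\sqrt\delta/2)-1$. Choose a parameter with $\delta=d$.

(ii) Under $g$, the variable $V=\|T-t\|^2$ is $\chi^2_k$ and independent of $W$. By Lemma 1 and $c_\alpha(T)\le q$, acceptance implies $W-V\le q$. For $0\le\lambda\le1/4$, Markov's inequality gives

$$
\begin{aligned}
1-\mathbb E_g\psi_\alpha
&\le\mathbb E_g\,e^{\lambda(q-W+V)}
=e^{\lambda q-\lambda(1-2\lambda)\delta}\,(1-2\lambda)^{-k/2}\\
&\le\exp\{-\lambda(d-q-2k)+2\lambda^2d\}.
\end{aligned}
$$

The last step uses $\delta\ge d$ and $-\log(1-z)\le2z$ for $0\le z\le1/2$. Setting $\lambda=(d-q-2k)_+/(4d)$, which lies in $[0,1/4]$, gives (3). Averaging extends it to mixtures. ∎
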